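# When the Peak Becomes an Interval: Where Closed-Form Decoders of TopK Sparse Autoencoders Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal alternating method (PAM) of Budd et al. trains a sparse autoencoder by solving for its decoder in closed form. With TopK activations, they observed an unexplained surge in test loss at an intermediate amount of data. We ask at which sample sizes this decoder diverges even when the encoder is correct, and answer the question in a superposition model for every fixed $K\ge3$. The divergent values of $\alpha=\text{samples}/\text{width}$ form an explicit closed interval $[\alpha_K,\beta]$. Its left end is the $K$-XORSAT threshold. Its right end depends on how much the feature amplitudes vary, and can be arbitrarily large although they are bounded above and below. We determine the growth exponent of the loss at every $\alpha$, and the order of the pole at $\alpha_K$. Below a sharp level of amplitude variation, the spectrum of the codes obeys the Marchenko–Pastur crossover law near zero. Above that level, its exponents vary continuously with the amplitude distribution.

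## 1 Introduction

Sparse autoencoders (SAEs) are a standard tool for interpreting neural networks (Bricken et al., 2023; Gao et al., 2025). They are motivated by *superposition*, the hypothesis that an activation is a sparse combination of nearly orthogonal features (Elhage et al., 2022). Budd et al. (2025) observed that fitting an SAE's decoder is a least squares problem, and built their PAM-SGD algorithm on its closed-form solution.

One of their experiments left a puzzle. With TopK activations on Gemma-2-2B, the test loss repeatedly peaked at about 45% of the training data, and they suggested numerical instability as a possible cause. But 45% of their 9,000 training vectors is 4,050, and their width is 4,096. This points to *double descent* (Belkin et al., 2019). For dense isotropic features, least squares has a simple pole where the sample size equals the width (Hastie et al., 2022). More structured designs can have several peaks, which Huang et al. (2026) relate to the design's zero pattern.

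TopK codes, however, have only $K$ non-zero entries, whatever the width. The rank of such matrices is well understood (Bordenave et al., 2011; Ayre et al., 2017; Coja-Oghlan et al., 2019). Its transition is at the XORSAT threshold (Dubois and Mandler, 2002; Pittel and Sorkin, 2016), and does not depend on the values of the non-zero entries. Test loss is a finer quantity, governed by the small non-zero singular values. The closest work is by Coste and Salez (2018), who characterised when the non-zero spectrum of an *unweighted* unimodular Galton–Watson tree has a finite inverse-square moment.

These results suggest a single peak at the XORSAT threshold. We show that this picture can fail once features fire with different strengths. Specifically, we:

I. *Locate* every sample size at which the decoder diverges, and give the exact condition for these to fill an interval. (Theorem 3.2, proofs in Appendices A and B)

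II. *Measure* the divergence, finding its exponents for every amplitude distribution in our model. (Theorem 3.2)

III. *Recover* the Marchenko–Pastur crossover when amplitudes vary little. This holds at fixed $K$, without any limit of dense codes. (Theorem 3.4)

To our knowledge the interval, the exponents and the crossover law are new.

## 2 The test loss of the PAM decoder

### 2.1 A primer on PAM decoding

A TopK SAE encodes $x\in\mathbb R^n$ as $z=\operatorname{TopK}(W_{\rm enc}x+b_{\rm enc})\in\mathbb R^d$, keeping the $K$ largest entries and zeroing the rest. It decodes $z$ as $W_{\rm dec}z+b_{\rm dec}$. To isolate the decoder step, we give the SAE the true dictionary as its encoder.

**Assumption 2.1.** Fix $K\ge3$ and $\alpha,\sigma,\mu>0$. Fix a random *squared amplitude* $\omega\in[\omega_-,\omega_+]\subset(0,\infty)$, normalised so that $\mathbb E\omega=1$. As $d\to\infty$:

1. The dictionary $D\in\mathbb R^{n\times d}$ has unit columns, $\|D\|_{\rm op}=O(1)$, and $\max_{i\ne j}|D_i^TD_j|\to0$.
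2. A sample is $x=Ds+\sigma\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_n/n)$ is independent of $s$. The support of $s$ is a uniform $K$-subset, carrying independent copies of $\sqrt\omega$.
3. There are $N$ independent training samples, and $N/d\to\alpha$. We call $\alpha$ the *load*.
4. We hold $W_{\rm enc}=D^T$, $b_{\rm enc}=0$ and $b_{\rm dec}=0$ fixed.

Random unit columns with $d/n$ fixed satisfy the first condition almost surely.

Let $X$ and $Z$ have the training samples and their codes as columns. Without weight decay, the PAM decoder step with cost to move $\mu$ is
$$W^{t+1}=\operatorname*{argmin}_W\ \|WZ-X\|_F^2+\mu\|W-W^t\|_F^2,\qquad W^0=0.$$
We study the loss on a fresh sample,
$$\mathcal R_t(\alpha):=\lim_{d\to\infty}\mathbb E\|x-W^tz\|_2^2,\qquad \mathcal R_\infty(\alpha):=\lim_{t\to\infty}\mathcal R_t(\alpha).$$
The decoder *diverges* at $\alpha$ if $\mathcal R_\infty(\alpha)=\infty$.

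### 2.2 The test loss is a spectral integral

Let $A\in\mathbb R^{d\times N}$ have the true training codes $s$ as columns, and put $G=AA^T$. The following reduction uses standard methods.

**Theorem 2.2.** *The expected spectral distribution of $G$ converges weakly to a law $\nu_\alpha$. With $r_t(u)=(1+u/\mu)^{-t}$,*
$$\mathcal R_t(\alpha)=\sigma^2+K\int\Big(r_t(u)^2+\sigma^2\frac{(1-r_t(u))^2}{u}\Big)\nu_\alpha(du),$$
*where the fraction is zero at $u=0$. Hence*
$$\mathcal R_\infty(\alpha)=\sigma^2+K\nu_\alpha(\{0\})+K\sigma^2V(\alpha),\qquad V(\alpha):=\int_{u>0}\frac{\nu_\alpha(du)}u .$$

## 3 Where, and how fast, the decoder diverges

### 3.1 Two critical loads

For $\xi>0$, put
$$q=1-e^{-\xi},\qquad \alpha=\frac{\xi}{Kq^{K-1}},\qquad \kappa=\frac{(K-1)\xi}{e^\xi-1},\qquad \Delta=\xi e^{-\xi}-q+\frac{\xi q}K .$$
Then $\kappa$ decreases from $K-1$ to $0$, and
$$\frac{d\alpha}{d\xi}=\frac{\alpha(1-\kappa)}{\xi},\qquad \frac{d\Delta}{d\xi}=\frac{q(1-\kappa)}K.\tag{3.1}$$
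So $\Delta$ first decreases from $0$ and then increases to $\infty$. Its only positive zero lies on the branch $\kappa<1$. On this branch $\alpha$ is increasing, and we regard $\xi,q,\kappa,\Delta$ as functions of $\alpha$.

**Definition 3.1.** Let $\alpha_K$ be the load at which $\Delta=0$, which is the $K$-XORSAT threshold. Put
$$\chi_p:=\mathbb E[\omega^p]\,\mathbb E[\omega^{-p}],\qquad \chi:=\chi_1,\qquad \vartheta(\alpha):=\max\{p\in[0,1]:\kappa(\alpha)\chi_p\le1\}.$$
Write $q_K,\kappa_K,\vartheta_K$ for the values at $\alpha_K$. If $\chi\kappa_K>1$, let $\beta>\alpha_K$ solve $\chi\kappa(\beta)=1$. Otherwise let $\beta=\alpha_K$.

For an independent copy $\omega'$, we have $\chi_p=\mathbb E\cosh(p\log(\omega/\omega'))$. Thus $\chi_p$ increases strictly from $1$, unless $\omega$ is constant and $\chi_p\equiv1$. In particular $\vartheta>0$, and $\vartheta<1$ exactly when $\chi\kappa>1$.

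| $K$ | 3 | 4 | 5 |
|---|---|---|---|
| $\alpha_K$ | 0.918 | 0.977 | 0.992 |
| $\beta>\alpha_K$ when $\chi$ exceeds | 1.76 | 3.28 | 6.28 |

### 3.2 Unequal amplitudes widen the peak into an interval

**Theorem 3.2.** *Under Assumption 2.1, the decoder diverges if and only if $\alpha\in[\alpha_K,\beta]$. More precisely:*

*(i) $\mathcal R_\infty(\alpha)$ is finite for $\alpha<\alpha_K$, and $\mathcal R_\infty(\alpha)=(\alpha_K-\alpha)^{-1/\vartheta_K+o(1)}$ as $\alpha\uparrow\alpha_K$.*

*(ii) As $t\to\infty$ and $u\downarrow0$,*
$$\mathcal R_t(\alpha_K)=t^{1/(1+\vartheta_K)+o(1)},\qquad \nu_{\alpha_K}((0,u])=u^{\vartheta_K/(1+\vartheta_K)+o(1)}.$$

*(iii) For $\alpha>\alpha_K$, we have $\mathcal R_t(\alpha)=t^{1-\vartheta(\alpha)+o(1)}$, and $\mathcal R_\infty(\alpha)<\infty$ if and only if $\chi\kappa(\alpha)<1$. For $\alpha\in(\alpha_K,\beta)$, also $\nu_\alpha((0,u])=u^{\vartheta(\alpha)+o(1)}$.*

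For example, take $K=3$ and amplitudes uniform on $[1,10]$ before normalisation. Then $\chi=3.7$, and the decoder diverges at all loads from about $0.92$ to $1.16$. Here $\vartheta_K\approx0.65$, so the pole has order about $1.5$. For every $K$, we have $\beta\to\infty$ as $\chi\to\infty$.

**Note 3.3.** The intuition is as follows. Above $\alpha_K$, some decoder columns are determined by back-substitution along chains of samples. Chains of length $\ell$ have frequency of order $\kappa^\ell$. Each link multiplies the error by a ratio of amplitudes, so a chain multiplies the mean squared error by $\chi^\ell$. The sum over chains converges only if $\chi\kappa<1$.

The equation $\kappa\chi_p=1$ is of the type that governs power tails in linear random recursions (Kesten, 1973; Jelenković and Olvera-Cravioto, 2012). Continuously varying spectral exponents are also familiar in physics as Griffiths effects (Motrunich et al., 2002).

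### 3.3 Nearly equal amplitudes give the Marchenko–Pastur crossover

**Theorem 3.4.** *Suppose that $\chi\kappa_K<1$. There is $\Gamma\in(0,\infty)$, depending only on $K$ and the law of $\omega$, such that*
$$\int_{u>0}\frac{\nu_\alpha(du)}{u+\lambda}\sim\frac{2\Gamma}{|\Delta(\alpha)|+\sqrt{\Delta(\alpha)^2+4\Gamma\lambda}}\tag{3.2}$$
*as $\alpha\to\alpha_K$ and $\lambda\downarrow0$, at any relative speed. Consequently $\nu_{\alpha_K}((0,u])\sim\frac2\pi\sqrt{\Gamma u}$, and*
$$\mathcal R_\infty(\alpha)\sim\frac{K\sigma^2\Gamma}{q_K^K\,|\alpha-\alpha_K|},\qquad \mathcal R_t(\alpha_K)\sim(4-2\sqrt2)K\sigma^2\sqrt{\frac{\Gamma t}{\pi\mu}} .$$

The constant $\Gamma$ is given in (B.7). Formula (3.2) has the same form as for nearly square dense matrices. By Theorem 3.2(ii), it fails whenever $\chi\kappa_K>1$.

**Summary and practical implications.** The closed-form decoder can diverge in exact arithmetic and with a correct encoder. Having more samples than latents need not prevent this, and raising $\mu$ only delays it.

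Weight decay does prevent it, as in dense regression (Nakkiran et al., 2021). With weight decay $\sigma^2$, the decoder step has the ridge solution as its fixed point. This is the case $t=1$, $\mu=\sigma^2$ of Theorem 2.2, with loss $\sigma^2+K\int\frac{\sigma^2}{u+\sigma^2}\nu_\alpha(du)$. That loss is bounded, and it is non-increasing in $\alpha$ because adding samples increases $G$.

## 4 Conclusions and limitations

We have determined the loads at which the PAM decoder diverges on TopK codes, together with the exponents of divergence. The rank of the code matrix determines where divergence starts. The amplitudes determine where it ends and how fast it is.

Our encoder is fixed, whereas PAM-SGD trains it. At the sparsity $K=320$ used by Budd et al., $\alpha_K$ is indistinguishable from $1$, which puts the peak at 45.5% of their data. This agreement is evidence for double descent, but our theorems do not cover that experiment. With equally frequent features, an interval requires $\chi$ of order $e^K/K^2$, so in our model it is mainly a small-$K$ effect. We also send $d\to\infty$ before $t\to\infty$. Unequal feature frequencies, $K\le2$, and finite-width estimates are not treated.

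## A Proofs in Section 2

### A.1 The tree recursion

Join each training sample to its $K$ active latents. Seen from a latent, this graph converges locally to the following tree. Each latent has $\operatorname{Poisson}(K\alpha)$ sample children, each sample has $K-1$ latent children, and the edges carry independent copies of $\omega$.

For $\lambda,\tau\ge0$, consider the recursion
$$g=\Big(\lambda+\sum_a y_a\Big)^{-1},\qquad y_a=\frac{\omega_{a0}}{\tau+\sum_{j=1}^{K-1}\omega_{aj}g_{aj}},\tag{A.1}$$
where $a$ runs over the children of a latent. With $1/0=\infty$, this is continuous on $[0,\infty]$. It increases in $\tau$ and in the $g_{aj}$, and decreases in $\lambda$.

We say that $g$ *solves* $(\lambda,\tau)$ if (A.1) holds in law when the $g_{aj}$ are independent copies of $g$. Weak limits of solutions solve the equation with the limiting $\alpha,\lambda,\tau$. If $g$ solves $(\lambda,\tau)$, then $g/\gamma$ solves $(\lambda\gamma,\tau/\gamma)$.

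With all variables independent, put $\Sigma=\sum_{j=1}^K\omega_jg_j$. Define
$$f(v)=1-e^{-K\alpha v^{K-1}},\qquad \Psi(v)=1-\alpha-v+K\alpha(1-v)v^{K-1}+\alpha v^K.$$
We use the Poisson (Mecke) identity: an expected sum over the points of a Poisson process equals its total rate times the expectation with one independent point added. The next lemma is a version of the edge-counting identities in Bordenave et al. (2011) and Coste and Salez (2018).

**Lemma A.1.** *Let $g$ solve $(\lambda,\tau)$, and put $q_0=\mathbb P(g=0)$ and $q_1=\mathbb P(g<\infty)$. Then $q_0=0$ if $\tau>0$, and $q_0=f(q_0)$ otherwise. Likewise $q_1=1$ if $\lambda>0$, and $q_1=f(q_1)$ otherwise. Moreover,*
$$\mathbb E[\lambda g]-\alpha\,\mathbb E\frac{\tau}{\tau+\Sigma}=\Psi(q_0)-\Psi(q_1),\tag{A.2}$$
*where the first term is omitted if $\lambda=0$, and the second if $\tau=0$.*

*Proof.* We have $g=0$ exactly when some $y_a=\infty$. If $\lambda=0$, we have $g<\infty$ exactly when some $y_a>0$. This gives the first claims.

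On $\{0<g<\infty\}$ we have $1=\lambda g+\sum_ay_ag$. With $y=\omega_K/(\tau+\sum_{j<K}\omega_jg_j)$, the Poisson identity gives
$$q_1-q_0=\mathbb E[\lambda g]+K\alpha\,\mathbb E\Big[\frac{y}{y+1/g_K};\ 0<y<\infty,\ g_K>0\Big].$$
The event $g_K=\infty$ contributes $(1-q_1)(q_1^{K-1}-q_0^{K-1})$ to the last expectation. For finite $g_K$, the fraction is $\omega_Kg_K/(\tau+\Sigma)$. Average it over $\{0<\Sigma<\infty\}$ using symmetry, and remove the event $\{y=\infty,\ 0<g_K<\infty\}$, on which it equals $1$. This gives the contribution
$$\frac1K\Big(q_1^K-q_0^K-\mathbb E\frac\tau{\tau+\Sigma}\Big)-q_0^{K-1}(q_1-q_0).$$
Rearranging yields (A.2). ∎

For $\lambda>0$ and $\tau=1$, iterate (A.1) on the tree from the boundary values $0$ and $1/\lambda$. The iterates converge monotonically to solutions $g^-\le g^+$. Both make the left side of (A.2) equal to $1-\alpha$, and that side is strictly increasing in $g$. Hence $g^-=g^+=:g_\lambda$ almost surely. By monotonicity of the iterates, $g_\lambda$ decreases in $\lambda$, while $\lambda g_\lambda$, which solves $(1,\lambda)$, increases.

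### A.2 Proof of Theorem 2.2

*The spectrum.* We use a standard sandwich argument (cf. Montanari and Tse, 2006; Bordenave and Lelarge, 2010). The entry $(G+\lambda I)^{-1}_{ii}$ is the posterior variance of $b_i$ when $b\sim\mathcal N(0,I/\lambda)$ and $A^Tb$ is observed with standard Gaussian noise.

Suppose that the ball of radius $2h$ around $i$ is a tree. Revealing $b$ on its boundary lowers this variance, and discarding the observations outside it raises the variance. By Gaussian elimination, the two bounds are the $h$-th iterates above. Letting $d\to\infty$ and then $h\to\infty$ gives $d^{-1}\mathbb E\operatorname{tr}(G+\lambda I)^{-1}\to\mathbb Eg_\lambda$. As $\mathbb E\operatorname{tr}G=O(d)$, the weak limit $\nu_\alpha$ exists, and
$$B(\lambda):=\int\frac{\lambda}{u+\lambda}\nu_\alpha(du)=\mathbb E[\lambda g_\lambda]=1-\alpha+\alpha\,\mathbb E\frac1{1+\Sigma}.\tag{A.3}$$

*The encoder.* Since $\|D\|_{\rm op}^2\ge d/n$, we have $d=O(n)$. Each coordinate of $D^Tx-s$ is a uniform $o(1)$ term plus an $\mathcal N(0,\sigma^2/n)$ variable independent of $s$. So TopK selects the true support except with probability $de^{-\Omega(n)}$. All moments of $\|z\|_2$ are bounded, and therefore $\mathbb E\|z-s\|_2^4\to0$ and $\max_i\mathbb Ez_i^2=O(1/d)$. As $z$ is $K$-sparse,
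$$\mathbb Ezz^T\preceq K\operatorname{diag}(\mathbb Ez_i^2)\preceq O(1/d)\,I.$$

*The decoder.* Put $r=r_t$ and $m(u)=(1-r(u))/u$. Induction on $t$ gives $W^t=XZ^Tm(ZZ^T)$. Write $X=DA+\sigma\mathcal E$, and note that $\mathbb E\|\mathcal E\|_{\rm op}^4=O(1)$. Then
$$W^t=D(I-r(ZZ^T))+\big(D(A-Z)+\sigma\mathcal E\big)Z^Tm(ZZ^T).$$
Let $\widetilde W$ be this expression with $Z$ replaced by $A$.

The matrices $r(ZZ^T)$ and $Z^Tm(ZZ^T)$ are blocks of bounded Lipschitz functions of $\left(\begin{smallmatrix}0&Z\\Z^T&0\end{smallmatrix}\right)$. They are therefore bounded in operator norm, and Lipschitz in $Z$ for the Frobenius norm. Hence $\mathbb E\|W^t-\widetilde W\|_F^2=o(d)$ and $\mathbb E\|\widetilde W\|_{\rm op}^2=O(1)$. The encoder estimates now give $\mathbb E\|W^tz-\widetilde Ws\|_2^2\to0$.

The three terms of $x-\widetilde Ws=\sigma\varepsilon+Dr(G)s-\sigma\mathcal EA^Tm(G)s$ are orthogonal in $L^2$. Also $\mathbb Ess^T-(K/d)I$ has nuclear norm $O(1/d)$. So
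$$\mathbb E\|x-\widetilde Ws\|_2^2=\sigma^2+\frac Kd\mathbb E\operatorname{tr}\big(D^TD\,r(G)^2+\sigma^2Gm(G)^2\big)+o(1).$$
By exchangeability, $\mathbb Er(G)^2=aI+b\mathbf 1\mathbf 1^T$ for scalars $a,b$ with $|b|\le1/d$. Since $\operatorname{tr}D^TD=d$ and $\|D\mathbf 1\|_2^2=O(d)$, replacing $D^TD$ by $I$ costs $o(1)$. Weak convergence gives the formula for $\mathcal R_t$, and monotone convergence of each term gives $\mathcal R_\infty$. ∎

## B Proofs in Section 3

Write $\Lambda=\omega_+/\omega_-$ and $\rho=\omega/\omega'$. A prime on a random variable denotes an independent copy. Constants $c,C>0$ do not depend on $\lambda$ or on the index of a sequence. Put $B(0)=\nu_\alpha(\{0\})$ and
$$H(\lambda):=B(\lambda)-B(0).$$
Then $H$ is concave, and $H(\lambda)/\lambda\uparrow V(\alpha)$ as $\lambda\downarrow0$.

**Lemma B.1.** *If $H(\lambda)=\lambda^{e+o(1)}$ with $0<e\le1$, then $\mathcal R_t=t^{1-e+o(1)}$. If $e<1$, then also $\nu_\alpha((0,u])=u^{e+o(1)}$.*

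*Proof.* For $\lambda=\mu/t$ we have $\frac u{u+\lambda}\le1-r_t(u)\le\frac{2u}{u+\lambda}$. Hence $\mathcal R_t\asymp1+\frac{dH}{d\lambda}$. Concavity gives
$$\frac{H(\lambda^{1-\epsilon})-H(\lambda)}{\lambda^{1-\epsilon}}\le \frac{dH}{d\lambda}\le\frac{H(\lambda)}\lambda .$$
Splitting the integral defining $H$ at $u$ gives
$$H(u^{1+\epsilon})-2u^\epsilon H(u)\le\nu_\alpha((0,u])\le2H(u).$$
Since $\epsilon>0$ is arbitrary, both claims follow. ∎

### B.1 The core

The positive fixed points of $f$ are the values $q(\xi)$ for the at most two $\xi$ that give load $\alpha$. They satisfy $\Psi(q(\xi))=\Psi(0)+\Delta(\xi)$. Therefore, by (3.1):

- If $\alpha<\alpha_K$, then $\Psi<\Psi(0)$ at every positive fixed point.
- If $\alpha\ge\alpha_K$, the fixed points are $0<q^-<q$, and $\Psi(q^-)<\Psi(0)\le\Psi(q)$. Equality holds only at $\alpha_K$.
- As $\alpha\to\alpha_K$, $\Delta(\alpha)\sim q_K^K(\alpha-\alpha_K)$.

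Call every latent *$0$-core*. Call it *$(h+1)$-core* if it has a child all of whose children are $h$-core, and *core* if it is $h$-core for all $h$. A sample is *core* if all its children are. Being core depends only on the shape of the subtree.

For $\alpha$ near or above $\alpha_K$, the root is core with probability $\lim_hf^{\circ h}(1)=q$. Poisson thinning gives the following facts.

- The root has $M\sim\operatorname{Poisson}(\xi)$ core children, and is core exactly when $M\ge1$. Also $\mathbb P(M=1\mid M\ge1)=\kappa/(K-1)$.
- Call a sample a *link* if exactly one of its children is non-core. The root has $\operatorname{Poisson}(\kappa)$ links as children.
- Write $1/g=Y+F$, where $Y=\sum_{a\text{ core}}y_a$ and $F=\lambda+\sum_{a\text{ non-core}}y_a$. Then $F$ is independent of $(M,Y)$, and has the law of $1/g$ given that the root is non-core.

Let $w=\lim_{\lambda\downarrow0}\lambda g_\lambda$ and $g_0=\lim_{\lambda\downarrow0}g_\lambda$. These solve $(1,0)$ and $(0,1)$ respectively.

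**Lemma B.2.** *The following hold almost surely.*

*(i) If $\alpha<\alpha_K$, then $w>0$ and $B(0)=1-\alpha$.*

*(ii) If $\alpha\ge\alpha_K$, then $w$ is the unique solution of $(1,0)$ in law, and is the increasing limit of the iterates $w^{(h)}$ started from $0$. It vanishes exactly on the core, and $B(0)=1-\alpha+\Delta$.*

*(iii) If $\alpha>\alpha_K$, then $g_0<\infty$ on the core.*

*Proof.* By (A.2), the mean of a solution of $(1,0)$ is $\Psi$ evaluated at its mass at zero, which is a fixed point of $f$. By (A.3), $B(0)=\mathbb Ew\ge\Psi(0)$. This gives (i).

The iterate $w^{(h)}$ vanishes exactly on the $h$-core. Its limit therefore vanishes exactly on the core, and has mean $\Psi(q)$. Every solution stochastically dominates this limit, and $w$ dominates it pointwise. For $\alpha\ge\alpha_K$, no solution has a larger mean. This gives (ii).

Applying (A.2) to $g_0$ and using (A.3) gives $B(0)=\Psi(\mathbb P(g_0<\infty))$. For $\alpha>\alpha_K$, this forces $\mathbb P(g_0<\infty)=q$. By induction, $g_0<\infty$ implies being $h$-core for every $h$. This gives (iii). ∎

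For $\alpha\geq\alpha_K$, let $R$ have the law of $1/w$ given that the root is non-core. In the recursion for $R$, a link contributes $\rho R'$. Hence
$$\mathbb ER=1+\kappa\chi\,\mathbb ER+J,\tag{B.1}$$
where $J\ge0$ is the expected contribution of samples with at least two non-core children.

For $g=g_\lambda$, define
$$P=\alpha\,\mathbb E\Big[\frac1{1+\Sigma};\ \text{all $K$ latents core}\Big],\qquad L=\alpha\,\mathbb E\frac1{1+\Sigma}-P,\qquad Q=\mathbb E\Big[\frac F{F+Y};\ M\ge2\Big].$$
The Poisson identity and symmetry give
$$\mathbb P(M\ge2)-Q=\mathbb E[Yg;\ M\ge2]=K\alpha\,\mathbb E\Big[\frac{\omega_Kg_K}{1+\Sigma};\ \text{all core}\Big]=\alpha q^K-P.$$
Now $\mathbb P(M\ge2)=q-\xi e^{-\xi}$ and $\alpha q^K=\xi q/K$. Together with (A.3) and Lemma B.2, this yields
$$P-Q=\Delta,\qquad H=\min(P,Q)+L.\tag{B.2}$$
This removal of the atom at zero is in the spirit of Proposition 5 of Coste and Salez (2018). A union bound over the non-core latent also gives $L\le C\,\mathbb E[1\wedge F]$.

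### B.2 Moments and tails

**Lemma B.3.** *Let $U\ge0$ and $\eta<1$. Suppose that $\mathbb P(U>x_0)\le(1-\eta)/(2C)$, and that for all $T>0$,*
$$\mathbb E[U\wedge T]\le C+\eta\,\mathbb E[U\wedge T]+C\,\mathbb E[U\wedge U'\wedge T].\tag{B.3}$$
*Then $\mathbb EU\le2C(1+x_0)/(1-\eta)$.*

*Proof.* We have
$$\mathbb E[U\wedge U'\wedge T]=\int_0^T\mathbb P(U>x)^2dx\le x_0+\frac{1-\eta}{2C}\mathbb E[U\wedge T].$$
Substitute this into (B.3) and let $T\to\infty$. ∎

Since $K\ge3$, we have $y_a\le\Lambda\min(1/g_{a1},1/g_{a2})$. So for any solution with $\lambda\le1$, the variable $U=1/g$ satisfies (B.3) with $\eta=0$. Thus, over any family of such solutions with bounded $\alpha$,
$$\text{if $1/g$ is tight in $[0,\infty)$, then $\mathbb E[1/g]$ is bounded.}\tag{B.4}$$

Consider a sequence of parameters with $\alpha\to\alpha_*\ge\alpha_K$, $0<\lambda\to0$ and $\tau\in(0,1]$. Take the tree solutions $g=\tau g_{\lambda\tau}$ of $(\lambda,\tau)$. Call the sequence *tame* if both $F/\lambda$, and $g$ given the core, are tight in $[0,\infty)$.

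**Lemma B.4.** *Along a tame sequence, put $\kappa_*=\kappa(\alpha_*)$ and $\vartheta_*=\vartheta(\alpha_*)$.*

*(i) If $0<p\le1$ and $\kappa_*\chi_p<1$, then $\mathbb E(F/\lambda)^p$, $\mathbb E[g^p\mid\mathrm{core}]$ and $\mathbb E[Y^{-p};M\ge1]$ are eventually bounded. In particular, $\mathbb E[F/(F+Y);M\ge2]=O(\lambda^p)$.*

*(ii) $\mathbb E[1\wedge F]=\lambda^{\vartheta_*+o(1)}$.*

*Proof.* (i) The function $x\mapsto x^p\wedge T$ is subadditive. If $\rho$ is independent of $U$, then Jensen's inequality and $\chi_p\ge1$ give $\mathbb E[(\rho^pU)\wedge T]\le\chi_p\,\mathbb E[U\wedge T]$.

A link contributes at most $\rho F'$ to $F$. Any other non-core child contributes at most $\Lambda(F'\wedge F'')$. So $U=(F/\lambda)^p$ satisfies (B.3) with $\eta=\kappa(\alpha)\chi_p$.

Now condition on the core. If $M=1$, which has probability $\kappa(\alpha)/(K-1)$, then
$$g\le1/y_1\le\omega_-^{-1}+\sum_j(\omega_{1j}/\omega_{10})\,g_{1j}.$$
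If $M\ge2$, then
$$g\le\min(1/y_1,1/y_2)\le\omega_-^{-1}+\Lambda\sum_{j,k}g_{1j}\wedge g_{2k}.$$
Here the $g_{aj}$ are independent copies of $g$ given the core. So $g^p$ given the core satisfies (B.3) with the same $\eta$.

Lemma B.3 gives the first two bounds, and the bound on $1/y_1$ gives the third. The last claim follows from $F/(F+Y)\le F^pY^{-p}$ and independence.

(ii) The upper bound follows from (i) for every $p<\vartheta_*$. If $\vartheta_*=1$, the lower bound follows from $F\ge\lambda$. Otherwise fix $p\in(\vartheta_*,1)$. Put $\tilde\rho=(1-\epsilon)\rho$ and $\eta=(1-\epsilon)^2\kappa_*<1$, with $\epsilon>0$ so small that $\eta\,\mathbb E\tilde\rho^p\ge1$.

Call a link *good* if $\tau+\sum_{j\text{ core}}\omega_{aj}g_{aj}\le\ell$. By tameness, we can fix $\ell$ so that good links eventually have rate at least $(1-\epsilon)\kappa_*$. Give the non-core child index $1$. A good link has
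$$y_a\ge\frac{\omega_{a0}}{\ell+\omega_{a1}/F'},$$
and goodness is independent of these three variables. For $v\le v_0:=\epsilon\omega_-/\ell$, it therefore has $y_a>v$ whenever $F'>v/\tilde\rho$. So $S(v):=\epsilon\wedge\mathbb P(F>v)$ satisfies
$$S(v)\ge\epsilon\wedge\Big(1-e^{-(1-\epsilon)\kappa_*\mathbb ES(v/\tilde\rho)}\Big)\ge\eta\,\mathbb ES(v/\tilde\rho)\qquad(v\le v_0).$$

Compare $S$ with $\psi(v)=\epsilon(\lambda/\Lambda)^p(v^{-p}-v_0^{-p})$, which satisfies $\psi(v)\le\eta\,\mathbb E\psi(v/\tilde\rho)$. Let
$$\delta=\sup_{v\ge\lambda/\Lambda}(\psi(v)-S(v))_+\le\epsilon.$$
On $[\lambda/\Lambda,\lambda)$ we have $S=\epsilon\ge\psi$, and on $[v_0,\infty)$ we have $\psi\le0$. For $v\in[\lambda,v_0]$ we have $v/\tilde\rho\ge\lambda/\Lambda$, so $\psi(v)-S(v)\le\eta\delta$. Hence $\delta=0$.

It follows that $\mathbb P(F>v_0/2)\ge c\lambda^p$, and so $\mathbb E[1\wedge F]\ge c\lambda^p$. Let $p\downarrow\vartheta_*$. ∎

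### B.3 Proof of Theorem 3.2 away from the threshold

Let $\alpha<\alpha_K$. By Lemma B.2(i) and (B.4), $\mathbb E[1/w]<\infty$. By (A.3),
$$H(\lambda)=\alpha\,\mathbb E(1+\Sigma)^{-1}\le\alpha\lambda\,\mathbb E[1/w]/\omega_-.$$
So $V(\alpha)<\infty$.

Let $\alpha>\alpha_K$. Since $\lambda g_\lambda\ge w$ and $g_\lambda\le g_0$, Lemma B.2 shows that every sequence $\lambda\to0$ with $\tau=1$ is tame. Restrict the expectation defining $L$ to the event that latent $1$ is non-core and the others are core with $g_0\le\ell$. For large fixed $\ell$, this gives $L\ge c\,\mathbb E[1\wedge F]$.

By (B.2) and Lemma B.4, $H(\lambda)=\lambda^{\vartheta(\alpha)+o(1)}$, and $H(\lambda)=O(\lambda)$ if $\chi\kappa<1$. If $\chi\kappa\ge1$, then (B.1) forces $\mathbb ER=\infty$. Fatou's lemma then gives $V(\alpha)\ge c\,\mathbb ER=\infty$. With Lemma B.1, this proves part (iii). ∎

### B.4 Proof of Theorem 3.2 at the threshold

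The main step is to show that, near the threshold, $g_\lambda$ has a single scale on the core.

**Lemma B.5.** *Along any sequence $\alpha\to\alpha_K$, $0<\lambda\to0$, with $g=g_\lambda$:*

*(i) $F/\lambda$ converges in law to $R$ at $\alpha_K$, and $\lambda g\to0$ in probability on the core.*

*(ii) There are $\gamma\to\infty$ with $\lambda\gamma\to0$ such that $g/\gamma$, given the core, is tight in $(0,\infty)$. Moreover $\mathbb E[\gamma/g]$ is bounded.*

*(iii) Every limit point $\hat g$ of these conditional laws satisfies*
$$1/\hat g\overset{d}=(\hat Y\mid M\ge1),\qquad \hat Y=\sum_{a=1}^M\frac{\omega_{a0}}{\sum_{j=1}^{K-1}\omega_{aj}\hat g_{aj}},\qquad M\sim\operatorname{Poisson}(\xi(\alpha_K)).\tag{B.5}$$

*Proof.* Take $w$ and $q^-$ at $\alpha_K$. Since $\lambda g\in[0,1]$ solves $(1,\lambda)$, the uniqueness in Lemma B.2(ii) gives $\lambda g\to w$ in law.

On each tree, $\lambda g\ge w^{(h)}$. This iterate vanishes on the core, and its law is continuous in $\alpha$. Letting $h\to\infty$ after the limit along the sequence gives
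$$\liminf\mathbb P(\text{non-core},\ \lambda g>\delta)\ge\mathbb P(w>\delta).$$
At continuity points $\delta>0$, the right side is the limit of $\mathbb P(\lambda g>\delta)$. Since $\mathbb P(\text{non-core})\to\mathbb P(w>0)$, part (i) follows.

Next, $B(\lambda)\to\mathbb Ew=1-\alpha_K$. By (A.3), $\mathbb E(1+\Sigma)^{-1}\to0$, so $g\to\infty$ in probability. Let $\gamma$ be a $(q^-/2)$-quantile of $g$. Then $\gamma\to\infty$, and $\lambda\gamma\to0$ by (i).

Every limit point of $g/\gamma$ in $[0,\infty]$ therefore solves $(0,0)$. By the choice of $\gamma$, it has $q_0\le q^-/2\le q_1$. By Lemma A.1, $q_0$ and $q_1$ are fixed points of $f$ with $\Psi(q_0)=\Psi(q_1)$. As $\Psi(q^-)<\Psi(0)$, this forces $q_0=0$ and $q_1=q_K$.

Off the core, $g/\gamma\to\infty$ by (i), which accounts for all the mass $1-q_K$ at infinity. This proves the tightness in (ii). It also shows that $\gamma/g$ is tight, so (B.4) bounds its mean. Discarding the zero terms from the equation $(0,0)$ gives (B.5). ∎

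By Lemma B.5(ii),
$$c\le\gamma P\le\gamma(P+L)\le\alpha\,\mathbb E[\gamma/g]/\omega_-\le C.$$
The rescaled solutions $g/\gamma$ of $(\lambda\gamma,1/\gamma)$ form a tame sequence, and rescaling leaves $Q$ unchanged. Since $\gamma Y$ is tight and $(M,Y)$ is independent of $F$, we have $Q\ge c\,\mathbb E[1\wedge\gamma F]$. The two parts of Lemma B.4 now give $Q=(\lambda\gamma)^{\vartheta_K+o(1)}$.

If $\alpha\le\alpha_K$, then (B.2) gives $H=P+L\asymp1/\gamma$ and $Q=P+|\Delta|$. Therefore $\lambda/H\to0$ and
$$H+|\Delta|=(\lambda/H)^{\vartheta_K+o(1)}.\tag{B.6}$$

At $\alpha=\alpha_K$, this reads $H=\lambda^{\vartheta_K/(1+\vartheta_K)+o(1)}$, and Lemma B.1 gives Theorem 3.2(ii).

For a sequence $\alpha\uparrow\alpha_K$, choose $\lambda\to0$ so fast that $H\le|\Delta|$ and $H/\lambda\ge V(\alpha)/2$. Then (B.6) gives $V(\alpha)=|\Delta|^{-1/\vartheta_K+o(1)}$. This completes part (i), and the theorem. ∎

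### B.5 Proof of Theorem 3.4

We need an inequality that expresses Vontobel's (2013) concavity of the Bethe entropy. We include its proof.

**Lemma B.6.** *For positive probability vectors $\pi,\tilde\pi$ of length $k\ge2$,*
$$\Phi(\pi,\tilde\pi):=\sum_i(\pi_i-\tilde\pi_i)\log\frac{\pi_i(1-\pi_i)}{\tilde\pi_i(1-\tilde\pi_i)}\ge0.$$
*If $k\ge3$, equality forces $\pi=\tilde\pi$.*

*Proof.* For $k=2$ the sum is zero. For $k\ge3$, differentiate along the segment from $\tilde\pi$ to $\pi$. It suffices to show that
$$\sum_iv_i^2\frac{1-2\pi_i}{\pi_i(1-\pi_i)}>0\qquad\text{whenever }v\ne0,\ \sum_iv_i=0.$$
If all $\pi_i\le\frac12$, the coefficients are non-negative and at most one vanishes, so this holds.

Suppose that $\pi_1>\frac12$. The case $v_1=0$ is clear. Otherwise let $\varphi(x)=x(1-x)/(1-2x)$. This is strictly superadditive on $(0,\frac12)$, because $\varphi(x)/x$ is strictly increasing. By Cauchy–Schwarz,
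$$\sum_{i\ge2}\frac{v_i^2}{\varphi(\pi_i)}\ge\frac{v_1^2}{\sum_{i\ge2}\varphi(\pi_i)}>\frac{v_1^2}{\varphi(1-\pi_1)}.$$
The right side is minus the term $i=1$. ∎

**Lemma B.7.** *Solutions of (B.5) with $\mathbb E|\log\hat g|<\infty$ are unique in law up to a constant factor.*

*Proof.* The couplings of two solutions form a convex, weakly compact set. Applying (B.5) to both coordinates, with shared $M$ and weights, maps this set continuously into itself. By the Schauder–Tychonoff theorem there is an invariant coupling $(g,\tilde g)$.

Let $(y,\tilde y)$ be a corresponding pair of summands in (B.5), independent of $(g,\tilde g)$. The variable
$$I=\Big(\frac{gy}{1+gy}-\frac{\tilde g\tilde y}{1+\tilde g\tilde y}\Big)\log\frac{g/y}{\tilde g/\tilde y}$$
is integrable. We compute its mean in two ways.

*At a sample.* Take $K$ independent pairs $(g_j,\tilde g_j)$, and put $y_j=\omega_j/\sum_{i\ne j}\omega_ig_i$ and $\pi_j=\omega_jg_j/\Sigma$. Then
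$$\frac{g_jy_j}{1+g_jy_j}=\pi_j,\qquad \frac{g_j}{y_j}=\frac{\pi_j(1-\pi_j)\Sigma^2}{\omega_j^2},$$
and likewise with tildes. Since $\sum_j(\pi_j-\tilde\pi_j)=0$, the $K$ copies of $I$ sum to $\Phi(\pi,\tilde\pi)$. Thus $K\,\mathbb EI=\mathbb E\Phi(\pi,\tilde\pi)\ge0$.

*At a latent.* Take $M$ independent pairs $(y_a,\tilde y_a)$. On $\{M\ge2\}$, put $g_a=1/(\hat Y-y_a)$ and $\pi_a=y_a/\hat Y$. Then
$$\frac{g_ay_a}{1+g_ay_a}=\pi_a,\qquad \frac{g_a}{y_a}=\frac1{\pi_a(1-\pi_a)\hat Y^2}.$$
The copies of $I$ now sum to $-\Phi(\pi,\tilde\pi)\le0$. By invariance and the Poisson identity, the expectation of this sum over $\{M\ge2\}$ is $\xi q\,\mathbb EI$.

Hence $\mathbb EI=0$. As $K\ge3$, Lemma B.6 gives $\pi=\tilde\pi$ almost surely at a sample. The independent variables $\tilde g_1/g_1$ and $\tilde g_2/g_2$ are then equal almost surely, so they are constant. ∎

*Proof of Theorem 3.4.* Take a sequence as in Lemma B.5, and a subsequence with limit $\hat g$. Since $\chi\kappa_K<1$, Lemma B.4(i) applies to $g/\gamma$ with $p=1$. Together with Lemma B.5(ii) and Fatou's lemma, it shows that $\hat g$, $1/\hat g$ and $R$ have finite means.

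The minimum of two independent non-negative variables with bounded means has tail $O(x^{-2})$, and so is uniformly integrable. We use this three times.

First, $\gamma/(1+\Sigma)\le\omega_-^{-1}\min(\gamma/g_1,\gamma/g_2)$. With $\hat\Sigma=\sum_{j=1}^K\omega_j\hat g_j$, it follows that
$$\gamma P\to\alpha_Kq_K^K\,\mathbb E[1/\hat\Sigma].$$

Second, $1/(\gamma Y)\le\min(1/(\gamma y_1),1/(\gamma y_2))$ is uniformly integrable on $\{M\ge2\}$.

Third, a sample with at least two non-core children contributes at most $\Lambda(F'\wedge F'')/\lambda$ to $F/\lambda$. By Lemma B.5(i), the expected contribution of such samples tends to $J$ in (B.1). Hence
$$\mathbb E[F/\lambda]\le1+\kappa\chi\,\mathbb E[F/\lambda]+J+o(1),$$
so $\limsup\mathbb E[F/\lambda]\le\mathbb ER$. With convergence in law, this makes $F/\lambda$ uniformly integrable.

Since $\gamma F\to0$ in probability and $F$ is independent of $(M,Y)$,
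$$\frac Q{\lambda\gamma}=\mathbb E\Big[\frac{F/\lambda}{\gamma F+\gamma Y};\ M\ge2\Big]\to\mathbb ER\cdot\mathbb E[1/\hat Y;\ M\ge2].$$
Thus
$$\frac{PQ}\lambda\to\Gamma:=\alpha_Kq_K^K\ \mathbb E[1/\hat\Sigma]\ \mathbb ER\ \mathbb E[1/\hat Y;\ M\ge2]\in(0,\infty).\tag{B.7}$$
Rescaling $\hat g$ leaves $\Gamma$ unchanged. By Lemma B.7, the limit is therefore the same for all sequences and subsequences.

Since $P-Q=\Delta$,
$$\min(P,Q)=\frac{2PQ}{|\Delta|+\sqrt{\Delta^2+4PQ}}.$$
Also $L\le C\,\mathbb EF=O(\lambda)$, which is negligible because the right side of (3.2) tends to infinity. So (B.2) proves (3.2). Sending $\lambda\to0$ sufficiently fast gives $V(\alpha)\sim\Gamma/|\Delta(\alpha)|$, and hence the formula for $\mathcal R_\infty$.

Finally let $\alpha=\alpha_K$. Let $\zeta_\lambda$ be the image of $\lambda^{-1/2}\nu_\alpha|_{(0,\infty)}$ under $u\mapsto v=u/\lambda$. By (3.2), $\int(v+b)^{-1}\zeta_\lambda(dv)\to\sqrt{\Gamma/b}$ for every $b>0$. The functions $(1+v)/(v+b)$ span a dense subspace of $C[0,\infty]$, so
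$$\frac{\zeta_\lambda(dv)}{1+v}\longrightarrow\frac{\sqrt\Gamma\,dv}{\pi\sqrt v\,(1+v)}\quad\text{weakly on }[0,\infty].$$
This gives $\nu_{\alpha_K}((0,u])\sim\frac2\pi\sqrt{\Gamma u}$.

Now put $\lambda=\mu/t$. By Dini's theorem, $(1+v)(1-(1+v/t)^{-t})^2/v$ converges uniformly on $[0,\infty]$. Therefore
$$\sqrt\lambda\int\frac{(1-r_t(u))^2}u\,\nu_{\alpha_K}(du)\to\frac{\sqrt\Gamma}\pi\int_0^\infty\frac{(1-e^{-v})^2}{v^{3/2}}\,dv=(4-2\sqrt2)\sqrt{\Gamma/\pi}.$$
Theorem 2.2 then gives the formula for $\mathcal R_t(\alpha_K)$. ∎
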